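# Stochastic Bandit Convex Optimization at the Root-$n$ Rate with Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for minimizing a convex function from $n$ noisy evaluations store only a few vectors, but their error guarantees are of order $n^{-1/4}$, or $n^{-1/3}$ for smooth functions. The known methods with error $\mathrm{poly}(d)/\sqrt n$ in dimension $d$ learn the shape of the sublevel sets and store it in about $d^2$ numbers. We show that this storage is unnecessary. For every bounded convex function on a convex body, error $\mathrm{poly}(d,\log n)/\sqrt n$ can be achieved with $O(d\log^3(dn))$ bits of memory. With another parameter choice, the same algorithm has regret $n^{1/2+o(1)}$. The algorithm recomputes its preconditioner from short random seeds whenever it is needed. Its main subroutine also minimizes a noiseless Lipschitz convex function to accuracy $\epsilon$ with near-linear memory and $\tilde O(d^{9/2}/\epsilon)$ evaluations, improving quadratically on the dependence of subgradient descent on $\epsilon$.

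## 1 Introduction

Let $\mathcal K\subset\mathbb R^d$ be a convex body and let $f:\mathcal K\to[0,1]$ be convex. We study the problem

$$\text{minimize } f(x) \text{ over } x\in\mathcal K$$

when only noisy values of $f$ can be observed. This is *stochastic bandit convex optimization* (BCO).

The algorithms for this problem fall into two groups. The first group passes gradient estimates to a first-order method. Hu et al. (2016) showed that an analysis based only on the bias and variance of the usual estimates cannot give an error below $n^{-1/3}$, even for smooth functions. The second group attains the optimal order $n^{-1/2}$ with polynomial dependence on $d$. These algorithms perturb their queries according to the shape of the sublevel sets of $f$. They represent this shape by an ellipsoid, a covariance matrix, or a large collection of samples.

It is natural to suspect that the limitation found by Hu et al. extends to every method that stores only a few vectors. The shape of a sublevel set has about $d^2$ degrees of freedom, and such a method cannot remember it. Near-linear memory is also known to slow down convex optimization when there is no noise (Marsden et al., 2022).

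We show that this suspicion is false: **the root-$n$ rate can be attained with near-linear memory and polynomial dependence on the dimension**. No smoothness, strong convexity or Lipschitz assumption is needed.

Our algorithm works at a sequence of accuracy levels, each $M$ times finer than the last. The preconditioner of one level is recomputed by a sampler that calls the preconditioner of the previous level $N$ times. Estimating a function value at the previous level is $M^2$ times cheaper, so the recursion is affordable if $N\ll M^2$. A random walk gives $N=\mathrm{poly}(d)M^2$, which is too large. We construct a sampler with momentum that gives $N=\mathrm{poly}(d)M$, even for nonsmooth functions. Its analysis needs the preconditioner to be the same at every call. We obtain this, despite the noise, from randomized rounding and a pseudorandom generator.

Section 2 defines the model and Section 3 states the results. Section 4 treats noiseless optimization and Section 5 reviews earlier work. The proofs are in Sections 6 and 7 and Appendix A, and Section 8 concludes.

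## 2 Problem Setup

*Notation:* The Euclidean norm is $\|\cdot\|$, and $u_\pm=\max\{\pm u,0\}$. The letters $c,C$ denote positive universal constants that may change from line to line. Subscripted constants are universal and fixed. The notation $\tilde O$ hides polylogarithmic factors. We assume $n\ge8$ and write $\Lambda=d\log(dn)$.

The body $\mathcal K$ is given by a membership oracle. It contains the unit ball and is contained in the ball of radius $2d$, both centered at the origin. By John's theorem, every convex body has such coordinates. The function $f$ attains its minimum $f^*$ at a point $x^*$.

In round $t$ the algorithm selects $X_t\in\mathcal K$ and observes $f(X_t)+\xi_t$. Given the past and $X_t$, the noise $\xi_t$ is zero-mean and $1$-subgaussian. After $n$ rounds the algorithm returns $\hat X_n\in\mathcal K$. Its *optimization error* and *regret* are

$$\Delta_n=\mathbb E f(\hat X_n)-f^*,\qquad R_n=\mathbb E\sum_{t=1}^n\big(f(X_t)-f^*\big).$$

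**Definition 1 (Memory).** An algorithm uses $s$ bits of memory if its entire workspace never exceeds $s$ bits. It may read finitely many digits of the current observation and may draw fresh random bits. Any observation or random bit that it needs again must be kept in the workspace.

We use the parameters

$$\epsilon_j=2M^{-j},\qquad \delta=\frac1{16M},\qquad \kappa=256mM,\qquad D=2^{19}m^2 .$$

Here $m$ is the smallest power of two above $C_0\Lambda$, for a sufficiently large $C_0$. The parameter $M$ is a power of two with $m^{12}\le M\le n$. Preconditioners take the following form.

**Definition 2 (Chart).** An affine map $\Phi:\mathbb R^m\to\mathbb R^d$ is an *$\epsilon$-chart* if

1. $\Phi(y)\in\mathcal K$ and $f(\Phi(y))\le f^*+\epsilon/2$ whenever $\|y\|\le1$; and
2. $x^*=\Phi(y^*)$ for some $y^*$ with $\|y^*\|\le D$.

A number $b$ is an *$\epsilon$-baseline* if $\epsilon\le f^*-b\le2\epsilon$.

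The map $\Phi_0(y)=(y_1,\dots,y_d)$ is an $\epsilon_0$-chart, and $b_0=-2$ is an $\epsilon_0$-baseline.

## 3 Main Results

Algorithm 1 uses two subroutines, specified in Section 6. The routine $\mathrm{Est}_j(x)$ estimates $f(x)$ by averaging, and stops early if the value is large. The routine Refine makes requests for rescaled function values and emits vectors $Y_1,Y_1',\dots,Y_m,Y_m'\in\mathbb R^m$ one at a time. These vectors define the affine map

$$\Psi(a)=\frac{(1-\delta)D}{2m}\sum_{i=1}^m\big[(1+a_i)Y_i+(1-a_i)Y_i'\big].\tag{1}$$

For a given $a$, the sum can be accumulated without storing the emitted vectors.

---

**Algorithm 1: Optimization with recomputed charts**

**Procedure** $\mathrm{Map}_j(a)$:

1. If $j=0$, return $\Phi_0(a)$.
2. Run Refine with seed $s_j$ and accumulate $\Psi(a)$. Answer each of its requests $y$ with $\big(\mathrm{Est}_{j-1}(\mathrm{Map}_{j-1}(y))-b_{j-1}\big)/\epsilon_{j-1}$.
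3. Return $\mathrm{Map}_{j-1}(\Psi(a))$.

**For** phases $j=1,\dots,J$:

1. Repeat $\lceil2\log_2n\rceil$ times: draw fresh seeds $s_1,\dots,s_j$, and compute $x=\mathrm{Map}_j(0)$ and $z=\mathrm{Est}_{j-1}(x)$.
2. Let $(x_j,z_j)$ be the pair with the smallest $z$, and set $b_j=z_j-7\epsilon_j/4$.

**Return** $x_J$, or $0$ if $x_J\notin\mathcal K$, and play this point in all remaining rounds.

---

**Theorem 1 (Optimization error).** With $M=m^{12}$ and a suitable $J$, Algorithm 1 uses $O(d\log^3(dn))$ bits, runs in time polynomial in $d$ and $n$, and satisfies

$$\Delta_n\le\frac{\Lambda^{C}}{\sqrt n}.$$

**Theorem 2 (Regret).** With suitable $M$ and $J$, and within the same memory and time bounds, Algorithm 1 satisfies

$$R_n\le\Lambda^C\exp\!\big(C\sqrt{\log\Lambda\,\log n}\big)\sqrt n .$$

In particular, $R_n\le\Lambda^{C/\gamma}n^{1/2+\gamma}$ for every $\gamma\in(0,1)$.

Up to logarithmic factors, the dependence on $n$ in Theorem 1 is optimal even with unlimited memory (see, e.g., Rajaraman and Han, 2026). The memory is within logarithmic factors of what is needed to write down the answer.

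| Method | Functions | Memory | Error | Regret |
|---|---|---|---|---|
| Flaxman et al. (2005) | Lipschitz | $d$ | $n^{-1/4}$ | $n^{3/4}$ |
| Mirror descent, as in Hu et al. (2016) | smooth | $d$ | $n^{-1/3}$ | $n^{2/3}$ |
| Fokkema et al. (2024) | bounded | $d^2$ | $n^{-1/2}$ | $n^{1/2}$ |
| **Algorithm 1** | bounded | $d$ | $n^{-1/2}$ | $n^{1/2+o(1)}$ |

*Table 1: Guarantees for stochastic BCO on the ball. Logarithmic factors are omitted, as are polynomial factors in $d$ in the last two columns.*

Both theorems rest on the following sampling result, whose query count is nearly linear in the Lipschitz constant.

**Proposition 1 (Sampler).** Let $m\ge2$ be any integer, $L\ge m$ and $0<\zeta\le1/8$, and suppose that $\lambda:=\log(L/\zeta)\le m$. Let $G:\mathbb R^m\to\mathbb R$ be convex and $L$-Lipschitz, with $|G(0)|\le L$ and with a minimizer in the unit ball. Define

$$S=\{y:G(y)-\min G+m\|y\|\le9m\},\qquad w_S(\theta)=\max_{y,y'\in S}\langle\theta,y-y'\rangle .$$

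There is a randomized program that uses $O(m\lambda)$ bits and $O(Lm^{7/2}\lambda^2)$ values of $G$. The values are requested at points of norm $O(m^5)$ and may have arbitrary errors of size at most $(\zeta/L)^{C}$. The output $Y$ satisfies:

- (a) $\mathbb P(Y\in S)\ge1-\zeta$;
- (b) $\mathbb P(\langle\theta,Y\rangle\in I)\le1/4$ for every $\theta\ne0$ and every interval $I$ of length at most $w_S(\theta)/(2000m)$.

The queries and the output are dyadic, with $O(\lambda)$ bits per coordinate. The resource bounds hold whatever answers the program receives.

**Remark 1.** The exponent $C$ in Theorem 1 is large, and we have not tried to optimize it. The theorem settles whether the root-$n$ rate needs quadratic memory. It does not determine the best dependence on $d$ under a memory constraint.

**Remark 2.** There is no conflict with the lower bound of Hu et al. (2016). Their oracle controls the perturbation by one scalar in a fixed norm, whereas a chart adapts the perturbation separately in every direction.

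## 4 Application to Noiseless Optimization

With near-linear memory, subgradient descent minimizes a Lipschitz convex function in $O(1/\epsilon^2)$ queries. Proposition 1 improves on this at high accuracy.

**Theorem 3 (Exact evaluations).** Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, with $f(0)=0$ and a minimizer in the unit ball. For $\epsilon\in(0,1/2)$, an $\epsilon$-optimal point can be found with probability at least $7/8$ using $\tilde O(d)$ bits and $\tilde O(d^{9/2}/\epsilon)$ evaluations.

**Proof.** Apply Proposition 1 with $m=d+\lceil2\log(1/\epsilon)\rceil+10$, $L=9m/\epsilon$, $\zeta=1/8$ and $G(y)=Lf(y_1,\dots,y_d)$. The first $d$ coordinates of any point of $S$ are $\epsilon$-optimal. ∎

For *feasibility* with a separation oracle, Blanchard (2024) showed that near-linear memory essentially requires $\epsilon^{-2}$ queries when $\epsilon\ge e^{-d^{o(1)}}$. Theorem 3 shows that this lower bound does not extend to optimization with function values.

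## 5 Related Work

Gradient methods for BCO were analyzed by Flaxman et al. (2005) and, for smooth losses, by Saha and Tewari (2011). Hu et al. (2016) unified these analyses and proved matching lower bounds in their oracle model.

Root-$n$ rates have been obtained by the ellipsoid method (Agarwal et al., 2013), by annealing (Belloni et al., 2015), and by Newton steps (Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026). Recent work concentrates on the exponent of $d$. Rajaraman and Han (2026) prove lower bounds of order $d^{5/4}/\sqrt n$ on the error and $d^{4/3}\sqrt n$ on the regret for large $n$. Nguyen and Do (2026) review the latest upper bounds. To our knowledge, all earlier methods with error $\mathrm{poly}(d,\log n)/\sqrt n$ for general convex functions store $\Omega(d^2)$ numbers.

The tradeoff between memory and noiseless queries was posed by Woodworth and Srebro (2019). Lower bounds include those of Marsden et al. (2022), Chen and Peng (2023) and Blanchard (2024). Blanchard et al. (2023) save memory by recursive recomputation, but at linear memory their query count is exponential in $d$.

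Our proofs use several known ideas.

- Rounding successive level sets by samples is standard in annealing (Kalai and Vempala, 2006).
- Our sampler is a bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018) with stochastic gradients (Pakman et al., 2017). Its analysis uses the modified energy of Dolbeault et al. (2015), applied to such processes by Andrieu et al. (2021). Lu and Wang (2022) obtained a rate independent of smoothness for convex potentials with exact gradients. We extend this to the noise created by smoothing, and use that noise to make the simulation stable.
- Combining randomized rounding with the generator of Nisan (1992) inside a recursion goes back to Saks and Zhou (1999). See also Indyk (2006), and Impagliazzo et al. (2022) on reproducible estimation.
- Finite differences at a random point were used by Lee et al. (2018). Our extension of $f$ is a variant of the radial extension in Fokkema et al. (2024).

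## 6 Proof of the Upper Bounds

In Sections 6.1 and 6.2, fix an $\epsilon$-chart $\Phi$ and an $\epsilon$-baseline $b$.

### 6.1 A Lipschitz surrogate

Define

$$F(y)=\frac{f(\Phi(y))-b}{\epsilon},\qquad H(y)=\inf_{t\ge1}tF(y/t),$$

where $F(y)=\infty$ if $\Phi(y)\notin\mathcal K$. Then $F^*:=\min F=F(y^*)\in[1,2]$, and $F\le3$ on the unit ball.

**Lemma 1.**

- (a) $H$ is convex and $3$-Lipschitz, and $\min H=H(y^*)=F^*$.
- (b) If $H(y)<F^*+\delta$, then $F((1-\delta)y)\le F^*+7\delta$.
- (c) $H(y^*/(1-\delta))\le F^*+4\delta$.
- (d) Let $R\ge1$, $\|y\|\le R$ and $0<\eta<1/2$. Then $H(y)$ can be computed to accuracy $\eta$ from $O(\log(R/\eta))$ values of $\bar F=\min\{F,6R\}$, each with error at most $c(\eta/R)^2$.

**Proof.** The perspective $(y,t)\mapsto tF(y/t)$ is convex and positively homogeneous, hence subadditive. So $H$ is convex, and

$$H(y+z)\le H(y)+\|z\|F(z/\|z\|)\le H(y)+3\|z\|.$$

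Together with $F^*\le H\le F$, this proves (a).

Write $\varphi(t)=tF(y/t)$. Subadditivity also gives

$$\varphi(t')\le\varphi(t)+3(t'-t)\qquad\text{for }t'\ge t.\tag{2}$$

Let $t'=1/(1-\delta)\in[1+\delta,1+2\delta]$. In (b), some $t\ge1$ has $t\le\varphi(t)\le F^*+\delta$, and $\varphi(t)\ge tF^*$ gives $t\le1+\delta$. By (2), $F(y/t')\le\varphi(t')\le F^*+7\delta$. For (c), use $H(t'y^*)\le t'F^*$.

For (d), note that $H(y)\le\varphi(R)\le3R$ and $\varphi(t)\ge t$. It therefore suffices to search over $[1,3R]$. Given the current interval $[l,r]$, let $t_1<t_2$ be its first and third quarter points.

If the estimate of $\bar F(y/t_1)$ exceeds $5R$, discard $[l,t_1)$. Convexity along the ray and $F(0)\le3$ give $\varphi\ge4R\ge H(y)+1$ on the discarded part.

Otherwise, neither $F(y/t_1)$ nor $F(y/t_2)$ is clipped. Estimate $\varphi$ at both points, with error at most $\eta'=3c\eta^2/R$, and discard the outer quarter next to the larger estimate. By convexity, the infimum over the interval increases by at most $2\eta'$.

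After $k=O(\log(R/\eta))$ steps the interval has length at most $\eta/12$, and $(2k+1)\eta'\le\eta/2$ if $c$ is small. By (2), the right endpoint gives an unclipped estimate of $H(y)$ with error at most $\eta$. ∎

### 6.2 Refining a chart

Refine runs the sampler of Proposition 1 a total of $2m$ times, with

$$G(y)=\kappa H(Dy),\qquad L=3\kappa D,\qquad\zeta=m^{-3}.$$

It emits the outputs as $Y_1,Y_1',\dots,Y_m,Y_m'$. Here $\lambda=O(\log M)$, so $\lambda\le m$ when $C_0$ is large.

Values of $H$ are computed by Lemma 1(d) with $R=m^8$. It suffices to know $\bar F$ to accuracy $\alpha=M^{-c_1}$, for a large integer $c_1$. The number of requests for $\bar F$ is at most a number $N=O(Mm^{15/2}\log^3M)$. For large $C_0$,

$$N+1\le m^{11}M\le M^2/m.\tag{3}$$

Two further steps make Refine reproducible.

*Rounding.* Let $\varrho=M^{-3}$. For each request, Refine draws $\omega$ uniformly from the multiples of $\varrho$ in $[0,1)$. It replaces the answer $u$ by $\alpha\lfloor u/\alpha+\omega\rfloor$. Call a request $y$ *ambiguous* if $\bar F(y)/\alpha+\omega$ is within $\varrho$ of an integer. This has probability at most $3\varrho$. For any other request, all answers within $\alpha\varrho/2$ of $\bar F(y)$ are rounded to the same value.

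*Seeding.* All random bits of Refine, including those for $\omega$, come from the following generator.

> **Theorem (Nisan, 1992).** For $s\ge\log_2r$, there is a generator that expands $O(s\log r)$ random bits to $r$ bits and changes the acceptance probability of any width-$2^s$ branching program that reads the bits once, in order, by at most $2^{-s}$. Each output bit is computable in space $O(s\log r)$ and time $\mathrm{poly}(s)$.

Refine reads at most $M^C$ random bits and has a state of $O(m\log M)$ bits. We take $s=Cm\log M$, so the seed has $O(m\log^2M)$ bits.

**Lemma 2.** Run Refine with a uniformly random seed and exact answers $\bar F(y)$. With probability at least $1-1/(2m)$, no request is ambiguous and $\Phi\circ\Psi$ is an $(\epsilon/M)$-chart.

**Proof.** Let $B$ be the linear part of $\Phi$, and let $S$ be the set in Proposition 1. Consider the seminorm $w(\theta)=w_S(B^\top\theta)$ on $\mathbb R^d$. The set $\{w=1\}$ has a $1/(8000m)$-net $\mathcal N$ in this seminorm with $|\mathcal N|\le(16001m)^d\le2^m$.

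With truly random bits the $2m$ runs are independent, and we have the following bounds.

- Some request is ambiguous with probability at most $3N\varrho$.
- Some output lies outside $S$ with probability at most $2m\zeta$.
- For each $\theta\in\mathcal N$, the event $\max_i|\langle\theta,B(Y_i-Y_i')\rangle|\le1/(4000m)$ has probability at most $4^{-m}$. This follows from Proposition 1(b) by conditioning on $Y_i'$.

Each event is decided by a read-once branching program whose state consists of the state of Refine, one output vector and a flag. Its transitions may depend arbitrarily on $f,\Phi,b$ and $\theta$. The generator thus changes each probability by at most $4^{-m}$. The probability that any of the events occurs is at most

$$3N\varrho+2m\zeta+(2|\mathcal N|+2)4^{-m}\le\frac1{2m}.$$

Suppose that none occurs. For $\|a\|\le1$, formula (1) shows that $\Psi(a)=(1-\delta)Dy$ for a convex combination $y$ of the outputs. Then $y\in S$, so $H(Dy)\le F^*+9m/\kappa<F^*+\delta$. Lemma 1(b) gives

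$$f(\Phi(\Psi(a)))\le f^*+7\delta\epsilon\le f^*+\frac{\epsilon}{2M}.$$

This is the first property of a chart.

For the second, note that $|\langle\theta,B(Y_i-Y_i')\rangle|\le w(\theta)$ for all $\theta$. The bound on the net therefore extends to

$$\max_i|\langle\theta,B(Y_i-Y_i')\rangle|\ge\frac{w(\theta)}{8000m}\qquad\text{for all }\theta\in\mathbb R^d.\tag{4}$$

Let $y_0=y^*/D\in S$ and $\bar y=y_0/(1-\delta)$. By Lemma 1(c), $G(\bar y)-\min G\le4\delta\kappa=64m$. Since $\|\bar y\|\le2$, convexity gives $y_0+(\bar y-y_0)/16\in S$. Let $\bar Y\in S$ be the average of all $2m$ outputs. Then

$$|\langle\theta,B(\bar y-\bar Y)\rangle|\le17w(\theta)\qquad\text{for all }\theta.$$

By (4) and the separation theorem,

$$B(\bar y-\bar Y)=\frac1{2m}\sum_ia_iB(Y_i-Y_i')$$

for some $a$ with $\|a\|\le\|a\|_1\le272000m^2\le D$. For this $a$, we have $\Phi(\Psi(a))=\Phi((1-\delta)D\bar y)=x^*$. ∎

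### 6.3 Noisy evaluations

Let $r_k=\sqrt{C\log(n)/k}$. Let $\mathcal E$ be the event that, for every $k$, the average noise over every $k$ consecutive rounds is at most $r_k$ in absolute value. A union bound gives $\mathbb P(\mathcal E)\ge1-1/n$. The error from reading only $O(\log n)$ digits of each observation is absorbed in $r_k$.

Set $u_j=b_j+6R\epsilon_j$ and $e_j=\alpha\varrho\epsilon_j/2$. If $x\notin\mathcal K$, then $\mathrm{Est}_j(x)$ returns $u_j$ without sampling. Otherwise it samples $f$ at $x$ repeatedly. With $\bar Z_k$ the mean of the first $k$ samples, it stops as soon as $r_k\le e_j$ or $\bar Z_k-r_k\ge u_j$, and returns $\min\{\bar Z_k,u_j\}$.

**Lemma 3.** A call to $\mathrm{Est}_j$ uses at most $M^{c_2}/\epsilon_j^2$ rounds. On $\mathcal E$, it returns $\min\{f(x),u_j\}$ to within $e_j$, where $f=\infty$ outside $\mathcal K$. If in addition $b_j$ is an $\epsilon_j$-baseline, the call incurs regret at most $M^{c_2}/\epsilon_j$.

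**Proof.** The first two claims follow from the stopping rule. For the third, let $g=f(x)-f^*$. If $g\le12R\epsilon_j$, multiply $g$ by the number of rounds, which is $O(e_j^{-2}\log n)$. Otherwise $f(x)-u_j\ge g/2$, and the call stops once $2r_k\le g/2$. Its regret is then at most $1+C\log(n)/g$. Both bounds are at most $M^{c_2}/\epsilon_j$ for large $c_2$. ∎

### 6.4 Proof of Theorems 1 and 2

*Number of rounds.* A call to $\mathrm{Map}_j$ makes at most $N+1$ calls to $\mathrm{Map}_{j-1}$ and at most $N$ direct calls to $\mathrm{Est}_{j-1}$. In total it makes at most $(N+1)^{j-i}$ calls to $\mathrm{Est}_i$, for each $i<j$. By (3) and Lemma 3, the number of rounds it uses is at most

$$\sum_{i<j}(N+1)^{j-i}\frac{M^{c_2}}{\epsilon_i^2}=\frac{M^{c_2}}{\epsilon_j^2}\sum_{i<j}\Big(\frac{N+1}{M^2}\Big)^{j-i}\le\frac{M^{c_2}}{\epsilon_j^2}.\tag{5}$$

Hence $J$ phases always use at most $M^{c_3}/\epsilon_J^2$ rounds. Choose the largest $J$ for which this is at most $n$. If there is no such $J\ge1$, or if the chosen $M$ exceeds $n$, the theorems hold by always playing $0$. Otherwise,

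$$n^{-1/2}\le\epsilon_J\le M^Cn^{-1/2},\qquad J\le\frac{\log n}{\log M}\le m.\tag{6}$$

*Correctness.* Suppose that $b_0,\dots,b_{j-1}$ are baselines at their respective accuracies. For a repetition in phase $j$, define $\Phi_i=\Phi_{i-1}\circ\Psi_i$ for $i\le j$. Here $\Psi_i$ is the map (1) produced by Refine from the seed $s_i$, with exact answers for $\Phi_{i-1}$ and $b_{i-1}$.

Call the repetition *successful* if the conclusion of Lemma 2 holds for all $i\le j$. Given the baselines, success depends only on the fresh seeds, and it has probability at least $1-j/(2m)\ge1/2$. So some repetition is successful with probability at least $1-n^{-2}$.

On $\mathcal E$, every call $\mathrm{Map}_i(a)$ in a successful repetition returns exactly $\Phi_i(a)$. To see this, induct on $i$. By the induction hypothesis and Lemma 3, each answer given to Refine is within $\alpha\varrho/2$ of the exact answer. No request of the exact run is ambiguous, so the two runs obtain the same rounded values and coincide.

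A successful repetition thus produces $x\in\mathcal K$ with $f(x)\le f^*+\epsilon_j/2$. Since $e_{j-1}\le\epsilon_j/4$ and $u_{j-1}>f^*+\epsilon_j$, we obtain

$$f^*-\epsilon_j/4\le z_j\le f^*+3\epsilon_j/4,\qquad f(x_j)\le f^*+\epsilon_j .$$

In particular, $b_j$ is an $\epsilon_j$-baseline. By induction over the phases, these conclusions hold for all $j\le J$ with probability at least $1-2/n$. Therefore $\Delta_n\le\epsilon_J+2/n$. With $M=m^{12}$, (6) gives the bound of Theorem 1.

*Regret.* On the same event, Lemma 3 applies to all repetitions, successful or not. Counting calls as in (5), one call to $\mathrm{Map}_j$ has regret at most

$$\sum_{i<j}(m^{11}M)^{j-i}\frac{M^{c_2}}{\epsilon_i}\le\frac{2M^{c_2}m^{11j}}{\epsilon_j}.$$

Sum over the phases and repetitions. Add $n\epsilon_J$ for the remaining rounds and $2$ for the failure event. By (6),

$$R_n\le M^C\,m^{11\log n/\log M}\sqrt n .$$

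Let $M$ be the smallest power of two with $\log M\ge12\log m+\sqrt{\log m\log n}$. This gives the first bound of Theorem 2. The second follows from the inequality of arithmetic and geometric means.

*Memory and time.* The coefficients of each $\Psi_i$ are dyadic, with $O(\log M)$ bits. Each request is a rational vector whose numerators and common denominator have $O(\log M)$ bits. All compositions can therefore be evaluated exactly with $O(J\log M)=O(\log n)$ bits per coordinate.

The recursion has depth at most $J$. Each level holds $O(1)$ such vectors, and $O(m\log^2M)$ bits for the seed and the generator. The total is $O(m\log^2n)=O(d\log^3(dn))$ bits. By the count in (5), there are at most $n$ requests altogether, and the work between consecutive requests is polynomial. ∎

## 7 Proofs for the Sampler

We now prove Proposition 1. For $\beta\in(0,1]$, let

$$U(y)=U_\beta(y)=\beta\big(G(y)-\min G\big)+m\|y\|,\qquad\sigma=\frac1{2L\sqrt m}.$$

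With $W$ a standard Gaussian vector, define

$$V(y)=\mathbb E\,U(y+\sigma W),\qquad g=\nabla U(y+\sigma W).$$

The gradient $g$ exists almost surely, and $\mathbb Eg=\nabla V(y)$. The function $U$ is $2L$-Lipschitz, and $V$ is smooth and convex. Moreover,

$$U\le V\le U+1,\qquad\operatorname{tr}\nabla^2V(y)=\sigma^{-1}\mathbb E\langle g,W\rangle\le\sigma^{-2}.\tag{7}$$

Let $\pi=\pi_\beta$ be the probability measure with density proportional to $e^{-V}$. If $y_0$ minimizes $V$, then $V((y+y_0)/2)\le(V(y)+V(y_0))/2$. Integrating gives $\int e^{(V-\min V)/2}d\pi\le2^m$. Since $\min V\le2m$ and $V(y)\ge m\|y\|$, it follows that

$$\pi(U>8m)\le e^{-2m},\qquad\int\|y\|^2d\pi\le C.\tag{8}$$

Every log-concave probability measure satisfies

$$\operatorname{Var}_\pi\psi\le C\Big(\int\|y\|^2d\pi\Big)\int\|\nabla\psi\|^2d\pi$$

(Kannan et al., 1995; Bobkov, 1999). So the Poincaré constant of $\pi$ is bounded by a universal constant.

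### 7.1 Curvature controls the gradient noise

The vector $g$ can fluctuate by order $L$. The next lemma shows that it does so only in directions where $V$ is strongly curved.

**Lemma 4.** For all $y,u\in\mathbb R^m$,

$$\mathbb E|\langle g,u\rangle|\le|\langle\nabla V(y),u\rangle|+C\sqrt{u^\top\nabla^2V(y)u}.$$

**Proof.** First suppose that $U$ is smooth, and let $A=\nabla^2U(y+\sigma W)\succeq0$. The Gaussian $L^1$ Poincaré inequality states that $\mathbb E|\phi(W)-\mathbb E\phi(W)|\le C\,\mathbb E\|\nabla\phi(W)\|$ (Pisier, 1986). Since $\|Au\|^2\le(\operatorname{tr}A)\,u^\top Au$, the Cauchy–Schwarz inequality gives

$$\mathbb E|\langle g-\nabla V(y),u\rangle|\le C\sigma\,\mathbb E\|Au\|\le C\sigma\sqrt{\operatorname{tr}\nabla^2V(y)}\,\sqrt{u^\top\nabla^2V(y)u}.$$

Now apply (7). The general case follows by mollifying $U$. The gradients converge boundedly almost everywhere, and the derivatives of $V$ converge as well. ∎

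### 7.2 The particle process

Let $\nu$ be the uniform measure on the sphere of radius $\sqrt m$. Let $\mathsf R_g$ be the reflection in the hyperplane $g^\perp$, with $\mathsf R_0$ the identity. The process has state $(y,v)$ and moves according to $\dot y=v$. There are two kinds of events.

- At rate $1$, the velocity is resampled from $\nu$.
- At rate $1/\sigma$, a fresh gradient $g$ is drawn at the current position. With probability $\sigma\langle v,g\rangle_+\le1$, the velocity becomes $\mathsf R_gv$.

Write $\mu=\pi\otimes\nu$, and let $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$.

**Lemma 5.** If the initial law has density $p_0\in L^2(\mu)$ relative to $\mu$, then the density at time $t$ satisfies

$$\|p_t-1\|_\mu\le2e^{-ct/m}\|p_0-1\|_\mu .$$

**Proof.** Let $\Pi$ denote averaging over $v$. Since $\langle\mathsf R_gv,g\rangle_+=\langle v,g\rangle_-$ and $\mathbb Eg=\nabla V$, the forward equation is $\partial_tp_t=\mathcal Ap_t$, where

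$$\mathcal Ah=-\langle v,\nabla_yh\rangle+\mathbb E\big[\langle v,g\rangle_-\big(h(y,\mathsf R_gv)-h(y,v)\big)\big]+\Pi h-h .$$

Free transport is strongly continuous on $L^2(\mu)$ because $V$ is Lipschitz, and the other terms are bounded operators. So $\mathcal A$ generates a strongly continuous semigroup, with the compactly supported $C^1$ functions as a core. The semigroup preserves constants and means.

*Step 1: dissipation.* Write $h^\perp=h-\Pi h$. In $2\langle h,\mathcal Ah\rangle_\mu$, the transport term contributes $-\int\langle v,\nabla V\rangle h^2d\mu$, by integration by parts. The reflection term contributes at most $\int\langle v,\nabla V\rangle h^2d\mu$, by $2a(b-a)\le b^2-a^2$ and the invariance of $\nu$ under reflections. Hence

$$\langle h,\mathcal Ah\rangle_\mu\le-\|h^\perp\|_\mu^2.\tag{9}$$

*Step 2: test functions.* For $\psi\in C_c^\infty(\mathbb R^m)$, define

$$\mathcal T\psi=\langle v,\nabla\psi\rangle,\qquad\mathcal L\psi=-\operatorname{tr}\nabla^2\psi+\langle\nabla V,\nabla\psi\rangle .$$

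Then $\Pi\mathcal T\psi=0$ and $\|\mathcal T\psi\|_\mu^2=\langle\psi,\mathcal L\psi\rangle_\mu$. By the Poincaré inequality, $\|\mathcal T\psi\|_\mu\le C\|\mathcal L\psi\|_\mu$.

The adjoint $\mathcal A^*$ is the backward generator of the process. With $e=g/\|g\|$, and $e=0$ if $g=0$, it satisfies

$$\mathcal A^*\psi=\mathcal T\psi,\qquad\mathcal A^*\mathcal T\psi=v^\top\nabla^2\psi\,v-2\,\mathbb E\big[\langle v,e\rangle_+^2\langle g,\nabla\psi\rangle\big]-\mathcal T\psi.\tag{10}$$

For a unit vector $e$, we have $\int\langle v,e\rangle_+^2d\nu=1/2$ and $\int\langle v,e\rangle^4d\nu\le3$. The first identity gives

$$\Pi\mathcal A^*\mathcal T\psi=-\mathcal L\psi.\tag{11}$$

Now fix $y$. By Minkowski's inequality, the $L^2(\nu)$ norm of $v^\top\nabla^2\psi\,v$ is at most $\sqrt{3m}\,\|\nabla^2\psi\|_F$. Likewise, the $L^2(\nu)$ norm of the expectation in (10) is at most $\sqrt3\,\mathbb E|\langle g,\nabla\psi\rangle|$. By Lemma 4 and the definition of $\mathcal L$,

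$$\mathbb E|\langle g,\nabla\psi\rangle|\le|\mathcal L\psi|+\sqrt m\,\|\nabla^2\psi\|_F+C\sqrt{\nabla\psi^\top\nabla^2V\,\nabla\psi}.$$

Integration by parts gives Bochner's identity,

$$\|\mathcal L\psi\|_\mu^2=\int\big(\|\nabla^2\psi\|_F^2+\nabla\psi^\top\nabla^2V\,\nabla\psi\big)\,d\pi .$$

Both terms are nonnegative, so

$$\|\mathcal A^*\mathcal T\psi\|_\mu\le C\sqrt m\,\|\mathcal L\psi\|_\mu.\tag{12}$$

The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty\subset L^2(\pi)$ (Bakry et al., 2014, Section 3.2), and $\mathcal A^*$ is closed. Thus the first identity in (10), together with (11) and (12), extends to the domain of $\mathcal L$. By the Poincaré inequality, $\mathcal L$ has a bounded inverse on mean-zero functions.

*Step 3: modified energy.* By density, assume that $h=p_t-1$ lies in the domain of $\mathcal A$. Set

$$\psi=\mathcal L^{-1}\Pi h,\qquad\chi=\mathcal L^{-1}\Pi\mathcal Ah,\qquad Q=\langle h,\mathcal T\psi\rangle_\mu .$$

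Then $|Q|\le C\|h\|_\mu^2$ and

$$\dot Q=\langle h,\mathcal A^*\mathcal T\psi\rangle_\mu+\langle h,\mathcal T\chi\rangle_\mu .$$

By (11) and (12), the first term is at most $-\|\Pi h\|_\mu^2+C\sqrt m\,\|h^\perp\|_\mu\|\Pi h\|_\mu$. For the second term,

$$\|\mathcal T\chi\|_\mu^2=\langle\chi,\mathcal Ah\rangle_\mu=\langle\mathcal T\chi,h^\perp\rangle_\mu,$$

so it is at most $\|h^\perp\|_\mu^2$. Therefore

$$\dot Q\le-\tfrac12\|\Pi h\|_\mu^2+Cm\|h^\perp\|_\mu^2 .$$

Let $E=\|h\|_\mu^2+c_4Q/m$, with $c_4$ small. Then $E$ is within a factor of two of $\|h\|_\mu^2$, and (9) gives $\dot E\le-cE/m$. The lemma follows from Grönwall's inequality. ∎

The rate in Lemma 5 does not depend on $L$, while the number of events per unit time is linear in $L$. This is the source of the query bound in Proposition 1.

### 7.3 Proof of Proposition 1

Run the process in stages $\beta=2^{-K},2^{-K+1},\dots,1$, where $K=\lceil\log_2L\rceil$. There are at most $2\lambda$ stages. Each stage starts from the position $y_0+\sigma W$ with a fresh velocity. Here $y_0$ is the final position of the previous stage, or $0$ in the first stage.

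Suppose that $U_\beta(y_0)\le16m$, as holds in the first stage. Since $\int e^{-V}dy\le\int e^{-\|y\|_1}dy=2^m$,

$$\|p_0\|_\mu^2\le2^m\sigma^{-m}\,\mathbb Ee^{16m+1+\|W\|}\le e^{Cm\lambda}.$$

Run the stage for time $Cm^2\lambda$. By Lemma 5, the law of the final position is within $e^{-2\lambda}$ of $\pi_\beta$ in total variation. By (8) and $U_{2\beta}\le2U_\beta$, the condition on $y_0$ holds in the next stage except with probability $2e^{-2\lambda}$.

The total of these failure probabilities is at most $4\lambda e^{-2\lambda}\le\zeta/4$. So the final position can be coupled with a vector $Y^\circ\sim\pi_1$ such that, with probability at least $1-\zeta/4$, the two agree and $U_1(Y^\circ)\le8m$.

The number of events is Poisson with mean $O(Lm^{5/2}\lambda^2)$. Appendix A simulates the process with $O(m\lambda)$ bits and at most $m+1$ approximate values of $G$ per event. The simulation returns the final position to within $1/(1000L)$, except with probability $\zeta/2$. Its output $Y$ therefore satisfies, with probability at least $1-\zeta$,

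$$\|Y-Y^\circ\|\le\frac1{1000L}\quad\text{and}\quad U_1(Y^\circ)\le8m.\tag{13}$$

This proves (a).

For (b), let $s=1/(100m)$ and $z\in S$. Since $V\ge0$ and $V(z)\le10m$, convexity gives $V((1-s)y+sz)\le V(y)+1/10$. Hence, for every Borel set $A$,

$$\pi_1\big((1-s)A+sz\big)\ge(1-s)^me^{-1/10}\,\pi_1(A)\ge0.89\,\pi_1(A).$$

Take $A=\{y:\langle\theta,y\rangle\in I'\}$, where the interval $I'$ has length at most $w_S(\theta)/(1000m)$. Choose ten points $z\in S$ whose values $\langle\theta,z\rangle$ are spaced by $w_S(\theta)/9$. The ten resulting images of $A$ are disjoint, so $\pi_1(A)\le1/8$.

The set $S$ contains the ball of radius $4m/L$ around the minimizer of $G$ in the unit ball. Thus $w_S(\theta)\ge8m\|\theta\|/L$, and (13) implies $|\langle\theta,Y-Y^\circ\rangle|\le w_S(\theta)/(8000m)$. Extend $I$ by this amount at both ends to obtain $I'$. Then $\mathbb P(\langle\theta,Y\rangle\in I)\le1/8+\zeta\le1/4$. ∎

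## 8 Conclusions

We showed that noisy convex functions can be minimized at the root-$n$ rate, with polynomial dependence on the dimension, by an algorithm that stores only polylogarithmically many vectors. The geometry of the sublevel sets is still used, but it is recomputed at coarser accuracies, where evaluations are cheap.

The regret bound retains a factor $n^{o(1)}$. Moving to a coarser level reduces the regret of an evaluation only by a factor $M$, while our sampler makes $\mathrm{poly}(d)M$ calls. Whether this factor can be removed is open, as is the best power of $d$ achievable with near-linear memory.

## Appendix A: Finite-Precision Simulation

Let $q=CLm^{5/2}\lambda^2$ bound both the total duration of the process and twice its expected number of events. By a Poisson tail bound, there are more than $q$ events with probability at most $\zeta/8$. Let $\iota=(\zeta/L)^{C_1}$, with $C_1$ large.

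The program keeps a dyadic state $(\hat y,\hat v)$. It performs arithmetic, and generates the required uniform, exponential and Gaussian variables, to accuracy $\iota^{C_2}$, except with probability $\iota^{C_2}$ per variable. This takes $O(\lambda)$ bits per number.

The program stops and outputs $0$ if the number of events exceeds $q$, if $\|\hat v\|>2\sqrt m$, or if an answer is too large to be consistent with the assumptions on $G$. These rules enforce the resource bounds and keep all queries within norm $O(m^{5/2}\lambda^2)\le O(m^5)$.

At a gradient event, the program samples $z=\hat y+\sigma W$. It forms $\hat g$ from forward differences of $U$ at $z$, with a dyadic step $\tau$ between $\iota^2\sigma^2/(2m)$ and $\iota^2\sigma^2/m$. The constant $\min G$ cancels in these differences. It then applies the reflection rule using $\hat v$ and $\hat g$.

We couple the program with the exact process, using the same event times, fresh velocities and initial perturbations. At each gradient event we proceed as follows.

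1. Before rounding, the two evaluation points have laws $\mathsf N(y,\sigma^2I)$ and $\mathsf N(\hat y,\sigma^2I)$. We couple them to be *equal*, except with probability at most $\|y-\hat y\|/\sigma$.

2. By convexity, the exact forward difference in coordinate $i$ is at least $g_i$. By (7), the expected excess is
$$\frac{V(y+\tau e_i)-V(y)}{\tau}-\partial_iV(y)\le\frac{\tau}{2\sigma^2},$$
where $e_i$ is the $i$th coordinate vector. By Markov's inequality, the total excess is at most $\iota/2$, except with probability $\iota$. Rounding errors and value errors of size $\iota^{C_2}$ add at most $\iota/2$ if $C_2$ is large. Thus $\|\hat g-g\|\le\iota$.

3. With a common uniform variable, the two reflection decisions differ with probability at most $\|v-\hat v\|+2\iota$. A reflection with $\|g\|<\sqrt\iota$ has probability at most $\sqrt\iota$.

4. If both reflect and $\|g\|\ge\sqrt\iota$, then $\|\mathsf R_{\hat g}-\mathsf R_g\|\le8\sqrt\iota$. Reflections are isometries, so
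$$\|\mathsf R_{\hat g}\hat v-\mathsf R_gv\|\le\|\hat v-v\|+8\sqrt{m\iota}.$$

While the coupling succeeds, errors therefore accumulate additively. The velocity error stays below $Cq\sqrt{m\iota}$, and the position error stays below $Cq^2\sqrt{m\iota}$.

Summing over at most $q$ events, the coupling fails with probability at most $Cq^3\sqrt{m\iota}/\sigma$. This bound also covers the chance that rounding the clock moves an event across the end of a stage. The quantities $q$, $m$ and $1/\sigma$ are at most $L^C$. For large $C_1$, the total failure probability is thus at most $\zeta/2$, and the final position error is at most $1/(1000L)$. ∎
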